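# Decomposing Data Shapley for Data Selection: A Tight 1/m Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data Shapley selects optimal subsets when the utility is a monotonically transformed modular (MTM) function, such as the correctness of a kernel classifier at one validation point. A validation score averages $m$ such components, and recent selection methods keep a separate Shapley vector for each. We determine how much of the guarantee survives. Given all $m$ vectors exactly, the best worst-case approximation ratio is $1/m$. It is attained by optimizing one random component and ignoring the rest, and revealing every semivalue does not improve it. For the 0/1 accuracy of a kernel classifier there is a dichotomy. At margin zero, the vectors determine the accuracy of every subset. At any positive margin, every rule that selects $k$ of $n$ points can be held to accuracy $O(k/n)$, although perfect accuracy is attainable. This follows from an embedding theorem: threshold functions on equal-size sets that rank their weights alike always extend to threshold functions with exactly the same Shapley vector.

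## 1 Introduction

**Data Shapley and data selection.** Data Shapley scores a training point by its average marginal contribution to a utility function (Ghorbani & Zou, 2019; Jia et al., 2019). Wang et al. (2024) gave two contrasting results on its use for selection. For unrestricted utilities, a test based on the scores cannot compare two datasets better than a coin flip. For MTM utilities, the $k$ highest-scoring points are optimal for every $k$. Their main example of an MTM utility is the correctness of a kernel classifier at a *single* validation point.

**Motivation.** A validation set has many points, and an average of MTM functions need not be MTM. The natural repair is to keep one Shapley vector per validation point and combine the vectors nonlinearly. The NASH method of Tian et al. (2026) does this, with good empirical results. The known impossibility arguments do not apply to such methods, because adding a vector from the null space of the Shapley map generally destroys the MTM structure. We ask what the best method of this kind can guarantee.

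We obtain three results.

**The exact guarantee for $m$ components.** No rule based on the Shapley vectors of $m$ MTM components guarantees more than $1/m$ of the optimum, and a simple rule attains $1/m$ (Theorem 4). The hard instances have polynomial size and optimum 1, and they remain hard if the rule may ignore the budget. With the budget enforced, the bound also holds for rules that see all semivalues (Theorem 11).

**A dichotomy for kernel classifiers.** For 0/1 components, the Shapley vectors lose no information at margin zero (Proposition 5). At any positive margin they support no constant guarantee (Theorem 6).

**Impossibility inside the class where Data Shapley is optimal.** The bound of Wang et al. on hypothesis tests already holds, for suitable equal-size datasets, among 0/1-valued MTM utilities. More generally, the Shapley vector can be useless for finding the one good dataset among any number of candidates (Corollary 8).

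## 2 Background

**Notation and assumptions.** Let $N$ be a set of $n$ training points. A utility is a function $v:2^N\to[0,1]$ with $v(\varnothing)=0$. We write $w[S]=\sum_{i\in S}w_i$ and $[T]=\{1,\dots,T\}$. The indicator vector of $S$ is $\mathbf 1_S$, and the all-ones vector is $\mathbf 1$.

**Data Shapley.** The value $\phi_i(v)$ is the expected marginal contribution of $i$ to its predecessors in a uniformly random ordering of $N$ (Shapley, 1953). Collecting the coefficient of each $v(S)$ gives

$$
\phi(v)=\frac{v(N)}{n}\mathbf 1+\sum_{0<|S|<n}\mu_{|S|}\,v(S)\Big(\mathbf 1_S-\frac{|S|}{n}\mathbf 1\Big),\qquad \mu_s=\frac{(s-1)!\,(n-s-1)!}{(n-1)!}. \tag{1}
$$

**Definition 1** (Wang et al., 2024). A utility is *MTM* if $v(S)=f(w_0+w[S])$ for some real weights and some nondecreasing $f$.

A *threshold utility* is an MTM utility of the form $\mathbb 1[w[S]\ge\tau]$.

**Fact 2** (Wang et al., 2024). *If $v$ is MTM, any $k$ points with the largest Shapley values maximize $v$ among sets of size $k$.*

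Indeed, by (1), $\phi_i-\phi_j$ is a positive combination of the differences $v(S\cup i)-v(S\cup j)$ over $S\subseteq N\setminus\{i,j\}$. These differences are all nonnegative or all nonpositive. So replacing $j$ by $i$ never hurts when $\phi_i\ge\phi_j$.

**Selection from the Shapley matrix.** An *instance* is a list of MTM utilities $v^1,\dots,v^m$, called its components. Its objective is $\bar v=\frac1m\sum_jv^j$, and $\mathrm{OPT}_k=\max_{|S|=k}\bar v(S)$. Its *Shapley matrix* has columns $\phi(v^1),\dots,\phi(v^m)$.

A *rule* maps the exact Shapley matrix and the budget $k$ to a subset. It may be randomized and has unlimited computing power. Top-$k$ Data Shapley is a rule, and so is NASH with any fixed aggregation function.

Our lower bounds construct instances $\bar v_1,\dots,\bar v_T$ with one common Shapley matrix. A rule has the same output distribution on all of them. Hence, if $\frac1T\sum_t\bar v_t(S)\le c$ for every allowed $S$, every rule has expected utility at most $c$ on one of the instances.

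## 3 How Much of the MTM Guarantee Survives Averaging?

### 3.1 Illustrating Example: A Hidden Row

Fact 2 uses only the ranking of the weights. The following example shows that rankings alone cannot coordinate several components.

Let $X=[T]\times[m]$, and say that the point $(s,c)$ has *row* $s$ and *color* $c$. For a hidden row $t$, a color $j$ and a set $Y\subseteq X$, put $g_t^j(Y)=1$ if

- $Y$ contains a point of color $j$ in some row $s\le t$, and
- $Y$ contains no point of another color in any row $s<t$.

Otherwise put $g^j_t(Y)=0$.

**Lemma 3.** *Let $m\ge2$.*

1. *$g^j_t(\text{row }s)=\mathbb 1[s=t]$ for every $j$.*
2. *$\frac1{Tm}\sum_{t,j}g^j_t(Y)\le\frac1m+\frac1T$ for every $Y\subseteq X$.*
3. *$g_t^j(Y)=\mathbb 1[w_t^j[Y]\ge\frac12]$ for weights that put the singletons and $\varnothing$ in a strict order that does not depend on $t$.*

Thus row $t$ satisfies all $m$ components, but the rankings do not reveal $t$.

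### 3.2 Analysis

Shapley values are real numbers, so they could reveal more than a ranking. In the worst case this extra information does not help.

**Theorem 4.** *Let $m\ge2$.*

*(a) The rule that picks a uniformly random column and returns its top $k$ points has expected utility at least $\mathrm{OPT}_k/m$ on every instance.*

*(b) For every $\varepsilon\in(0,1)$ there is $n_0=O(m^3/\varepsilon^4)$ with the following property. Whenever $m+2\le k\le n-n_0$, there are $T=\lceil2/\varepsilon\rceil$ instances with $m$ components on $n$ points that share one Shapley matrix, have $\mathrm{OPT}_k=1$, and satisfy*
$$\frac1T\sum_{t=1}^T\bar v_t(S)\le\frac1m+\varepsilon\qquad\text{for every }S\subseteq N.$$

The optimal worst-case ratio is therefore $1/m$, and the optimal worst-case regret is $1-1/m$. Part (b) covers sets of every size, so a larger budget does not help.

**Why the values can be made equal.** We let $g_t^j$ act only on sets that contain two anchor points and avoid a large pool of harmful points. Sets with one anchor are smaller, and (1) weights them much more heavily. Small changes to their utilities can then cancel the dependence on $t$ exactly. These changes respect the common ranking, so the utilities stay MTM. The proofs are in Appendix B.

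**Remark 1 (Other semivalues).** Beta Shapley, Data Banzhaf and leave-one-out scores do not remove the barrier. For each budget $k\ge m$, the ratio remains $1/m$ when the rule sees every semivalue and the average learning curve of every component (Appendix B.6).

## 4 What If Every Component Is a 0/1 Accuracy?

The components in Theorem 4(b) use tailored transformations $f$. We now remove that freedom. For a kernel $\mathcal K$, count a validation point as correct if it is classified with margin at least $\tau$:

$$v(S)=\mathbb 1\Big[\,y^{\rm val}\sum_{i\in S}y_i\,\mathcal K(x_i,x^{\rm val})\ge\tau\Big]\qquad(S\ne\varnothing). \tag{2}$$

Then $\bar v$ is the validation accuracy at margin $\tau$. The example of Wang et al. has $\tau=0$. In that case a uniqueness argument of Chow (1961), in the form given by Diakonikolas & Pavlou (2019), yields much more than Fact 2.

**Proposition 5.** *If $\tau=0$, the Shapley matrix determines $\bar v(S)$ for every $S$. In particular, some rule is optimal for all $m$ and $k$.*

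This does not extend to any positive margin.

**Theorem 6.** *Fix $\tau>0$ and an integer $R\ge6$. For some $k$ there are a training set of size $n=Rk$ and $R$ validation sets of equal size such that, under (2) with the linear kernel:*

- *the $R$ instances share one Shapley matrix;*
- *each has $\mathrm{OPT}_k=1$;*
- *$\frac1R\sum_t\bar v_t(S)\le\frac3{R-2}$ for every $S$ of size $k$.*

With a 1% budget, for example, no rule guarantees accuracy 3.1%, even when accuracy 100% is attainable.

**The embedding behind Theorem 6.** There are only finitely many threshold utilities on $N$, so their Shapley vectors cannot be matched by small adjustments. We match them combinatorially.

**Theorem 7 (Embedding).** *Let $X=[x]$ and $1\le d\le x$, and let $R\ge3$ be an integer. For $t\in[T]$, let $g_t(Y)=\mathbb 1[w_t[Y]\ge\tau_t]$, where $w_t(1)>\dots>w_t(x)$. For arbitrarily large $k$ there are a set $N=X\sqcup A\sqcup O$ with $|N|=Rk$ and $|A|=k-d$, a three-point set $D\subseteq O$, and utilities $v_t(S)=\mathbb 1[W_t[S]\ge1]$ such that:*

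1. *$\phi(v_1)=\dots=\phi(v_T)$;*
2. *$v_t(A\cup Y)=g_t(Y)$ for every $d$-subset $Y\subseteq X$;*
3. *$v_t(S)=0$ for every other $k$-set $S$ disjoint from $D$.*

The idea is that, by (1), a set and its complement contribute opposite vectors to $\phi$. We build a hyperplane whose only 0/1 points are $\varnothing$, $N$, certain $k$-sets and their complements. The utilities agree off this hyperplane. On it, each $v_t$ accepts its own block of sets and complements, chosen to cancel the effect of $g_t$. The block sizes lie on a parabola, which lets a linear threshold accept one block and reject the others.

For a test $h:\mathbb R^n\to[0,1]$ of the null hypothesis $v(S_1)\ge v(S_2)$, Wang et al. define $\mathrm{TrueNeg}(h)$ as the infimum of $1-h(\phi(v))$ under the null, and $\mathrm{TruePos}(h)$ as the infimum of $h(\phi(v))$ under the alternative.

**Corollary 8.** *For every $T\ge2$ there are equal-size sets $S_1,\dots,S_T$ and threshold utilities $v_1,\dots,v_T$ with one common Shapley vector such that $v_t(S_s)=\mathbb 1[s=t]$. For the pair $S_1,S_2$, every test satisfies $\mathrm{TrueNeg}(h)+\mathrm{TruePos}(h)\le1$, even when both infima range only over threshold utilities.*

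**Remark 2 (Limits of these statements).** Corollary 8 cannot hold for every pair, since the ranking decides between two sets that differ by one exchange. Theorem 6 cannot be strengthened to the information allowed in Remark 1. That information includes $\sum_Sv(S)$ and all the sums $\sum_{S\ni i}v(S)$, and these numbers determine a threshold function (Chow, 1961).

## 5 Conclusion & Limitations

The optimality of Data Shapley for one MTM utility gives a ratio of $1/m$ for an average of $m$ of them. No aggregation of their Shapley values or semivalues improves on this.

**Limitations.** The bounds are worst-case statements, and they do not cover rules that also evaluate the utility of candidate subsets. Theorem 6 concerns sets of size exactly $k$. Its instances are very large and have $m$ proportional to $n$.

**Future work.** We have not determined whether $1/m$ is the exact ratio for 0/1 components. We also leave open whether Theorem 6 holds for nonnegative kernels.

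## A Extended Related Works

### A.1 Data Values for Selection

Chi et al. (2025) prove a $(1-c)^2$ guarantee for top-$k$ semivalue selection on monotone submodular utilities of curvature $c$. Bai & Zhi (2026) study the coverage lost by top-$k$ selection with a scalar score. Both results concern one score per training point.

The closest work is Tian et al. (2026). They assume that each training point's marginal contributions to a 0/1 component have a fixed sign, as holds for every threshold utility. They then bound the error of predicting that component by thresholding a sum of Shapley values. Their bound is for a uniformly random subset and a suitably chosen threshold, so it is consistent with ours. Theorem 6 shows that their assumption gives no constant worst-case guarantee for the selected subset, however the values are aggregated.

### A.2 What Shapley Values Determine

Amer et al. (2003) study games that no semivalue separates, and Fried (2026) finds such games within the convex class. Theorem 11 finds them within the MTM class, with values on a $k$-set that differ by almost 1.

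Formula (1) is a form of the correlation formula of De et al. (2017). Diakonikolas & Pavlou (2019, Lemma 3) prove uniqueness for threshold functions with a common normalized threshold, and Proposition 5 is an application of their argument. Theorem 7 shows how far uniqueness fails when that one number is unknown. The familiar failures, such as a weighted game and its dual, use the same weights and so never order two sets in opposite ways.

Lemma 10(c) below uses the known fact that Boolean affine functions on a slice of the cube depend on at most one coordinate (see Filmus & Ihringer, 2019). We include the short argument.

## B Deferred Proofs

Throughout, $x=|X|$.

### B.1 Proof of Lemma 3

Part 1 follows from the definition.

For part 2, assume $Y\neq\varnothing$ and let $(s,c)$ be a point of $Y$ with the smallest row. If $t<s$, no color accepts $Y$. If $t>s$, only color $c$ can accept it. If $t=s$, at most $m$ colors accept it. So the double sum is at most $T+m$.

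For part 3, give weight $1$ to the points of color $j$ in rows $s\le t$, weight $-T$ to the points of other colors in rows $s<t$, and weight $0$ to the rest. Then $g_t^j(Y)=1$ exactly when the integer weight of $Y$ is at least 1. For every $t$, these weights are nonincreasing along the list
$$(1,j),\dots,(T,j),\ \varnothing,\ \text{the rest of row }T,\ \dots,\ \text{the rest of row }1.$$
Add a perturbation that is strictly decreasing along the list, is zero at $\varnothing$, and has total absolute value less than $\frac12$. ∎

### B.2 Proof of Theorem 4

**(a)** If column $j$ is chosen, Fact 2 and nonnegativity give utility at least $\frac1m\max_{|S|=k}v^j(S)$. The average over $j$ of $\max_{|S|=k}v^j(S)$ is at least $\mathrm{OPT}_k$.

**(b)** Let $X=[T]\times[m]$ and $\delta=\varepsilon/2$. We first work on $n_0$ points $X\sqcup A\sqcup B$, where $A=\{a,a'\}$ and $B\ne\varnothing$. For $1\le s\le x+1$,
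$$\frac{\mu_{s+1}}{\mu_s}=\frac{s}{n_0-s-1}\le\zeta:=\frac{x+1}{n_0-x-2}.$$
Choose $n_0=O(x^3/\delta)=O(m^3/\varepsilon^4)$ so that
$$\eta:=(1+\zeta)^{x+1}-1\le\frac{\delta}{2(x+2)}.$$

*A family of MTM utilities.* Fix $j$ and $t$, and write $g=g^j_t$ and $w=w_t^j$. List $\varnothing$ and the singletons of $X$ in increasing order of weight as $Y_1,\dots,Y_{x+1}$. By Lemma 3, this list does not depend on $t$.

Let $y^*_r=\delta r/(x+2)$ and $\mathcal C=\{y\in\mathbb R^{x+1}:\|y-y^*\|_\infty\le\eta\}$. Every $y\in\mathcal C$ satisfies $0\le y_1\le\dots\le y_{x+1}\le\delta$. Let $F_y(Y)=y_r$ for the largest $r$ with $w[Y_r]\le w[Y]$, and let $F_y(Y)=0$ if there is no such $r$. Define

$$
v_y(S)=\begin{cases}
\delta+(1-\delta)\,g(S\cap X)&\text{if }S\cap B=\varnothing\text{ and }|S\cap A|=2,\\
F_y(S\cap X)&\text{if }S\cap B=\varnothing\text{ and }|S\cap A|=1,\\
0&\text{otherwise.}
\end{cases}
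$$

For large $M$, this is a nondecreasing function of $-M^2|S\cap B|+M|S\cap A|+w[S\cap X]$. Hence $v_y$ is an MTM utility.

*Matching the Shapley vectors.* Put $\psi_i=\sum_{S\ni i,\,|S|<n_0}\mu_{|S|}v_y(S)$. The full set has utility 0, so (1) gives $\phi_i=\psi_i-\frac1{n_0}\sum_l\psi_l$. Also $\psi$ vanishes on $B$, and $\psi_a=\psi_{a'}$. Therefore $\phi(v_y)$ is a function, independent of $t$, of the vector $G(y)$ defined by
$$G_r(y)=\frac{\psi_a}{\mu_1}\ \text{ if }Y_r=\varnothing,\qquad G_r(y)=\frac{\psi_i}{2\mu_2}\ \text{ if }Y_r=\{i\}.$$

In the first case the set $\{a\}$ contributes $y_r$. In the second, the sets $\{i,a\}$ and $\{i,a'\}$ together contribute $y_r$. Every other contributing set arises from one of these by adding $l\ge1$ points of $X\cup A$. Thus
$$|G_r(y)-y_r|\le\sum_{l\ge1}\binom{x+1}{l}\zeta^l=\eta.$$

So the affine map $y\mapsto y^*+y-G(y)$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $y$, and there $G(y)=y^*$. Set $v_t^j=v_y$ for this $y$. Then $\phi(v_t^j)$ does not depend on $t$.

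*Selection.* Add $n-n_0$ points of weight zero. They have Shapley value zero and leave the other values unchanged. The union of $A$, row $t$ and $k-m-2$ of the new points has $\bar v_t=1$. Finally, $v_t^j(S)\le\delta+g_t^j(S\cap X)$ for every $S$. By Lemma 3, the average over $t$ and $j$ is at most $\delta+\frac1m+\frac1T\le\frac1m+\varepsilon$. ∎

### B.3 Proof of Proposition 5

Let $v$ and $v'$ be components at margin zero, with weights $w$ and $w'$ and with $\phi(v)=\phi(v')$. Summing the coordinates gives $v(N)=v'(N)$.

Adding a small positive constant to all weights changes neither utility and makes $w[N]$ and $w'[N]$ nonzero. They then have the same sign, so after a positive rescaling $w[N]=w'[N]$. By (1),
$$0=\langle w-w',\phi(v)-\phi(v')\rangle=\sum_{0<|S|<n}\mu_{|S|}\,\big(v(S)-v'(S)\big)\big(w[S]-w'[S]\big).$$
Every term with $v(S)\ne v'(S)$ is strictly positive. Hence $v=v'$, and each column determines its component. ∎

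### B.4 Proof of Theorem 7

We start with a correction that equalizes how often each point of $X$ occurs in an accepted set.

**Lemma 9.** *Let $K=\binom xd$ and $\xi_i=K(x+1-i)$. Let $\deg_t(i)$ be the number of $d$-sets $Y\ni i$ with $g_t(Y)=1$, and put $r_t(i)=\xi_i-\deg_t(i)$. Then $Kx\ge r_t(1)\ge\dots\ge r_t(x)\ge0$.*

*Proof.* This follows from $0\le\deg_t(i)\le K$. ∎

**Step 1: States.** A state will label a group of $k$-sets on which the utilities may differ. Let $\Omega_0=\{0,1,\dots,Kx\}$.

For state 0, put $\kappa_0=d$ and $\tau_{t,0}=\tau_t$. For a state $\omega\ge1$ of $\Omega_0$, put $\kappa_\omega=1$ and choose $\tau_{t,\omega}$ so that
$$w_t(i)\ge\tau_{t,\omega}\iff r_t(i)\ge\omega.$$
This is possible because $r_t$ is nonincreasing and $w_t$ is strictly decreasing. Define
$$\mathcal Y_{t,\omega}=\{Y\subseteq X:|Y|=\kappa_\omega,\ w_t[Y]\ge\tau_{t,\omega}\},\qquad a_t(\omega)=|\mathcal Y_{t,\omega}|,\qquad\alpha_t=\sum_{\omega\in\Omega_0}a_t(\omega).$$
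Since $\deg_t+r_t=\xi$, we have
$$\sum_{\omega\in\Omega_0}\ \sum_{Y\in\mathcal Y_{t,\omega}}\mathbf 1_Y=\xi\qquad\text{for every }t. \tag{3}$$

Let $q$ be an integer that is sufficiently large in terms of $x$, $d$, $T$ and $R$. Set
$$c_t=2(T+1)t,\qquad q_t=q+t^2-2c_t,\qquad p_t=q_t+Rc_t-\alpha_t.$$
Let $\Omega$ consist of $\Omega_0$ and disjoint sets of new states $P_t$ and $Q_t$, of sizes $p_t$ and $q_t$, for $t\in[T]$. We call $P_t\cup Q_t$ *block $t$*.

Let $z_t\in\mathbb Z^\Omega$ equal $a_t$ on $\Omega_0$, $+1$ on $P_t$, $-1$ on $Q_t$, and $0$ elsewhere. Then $\langle z_t,\mathbf 1\rangle=Rc_t$. Define the linear space
$$V=\{(\lambda,h)\in\mathbb R^\Omega\times\mathbb R:\ \langle z_t,\lambda\rangle-hc_t\text{ does not depend on }t\}.$$

Extend $\kappa$ to $\Omega$ by giving it the value $x$ on $c_t$ states of each $P_t$, and the value 0 on all other new states. By (3), $\langle z_t,\kappa\rangle-xc_t=\sum_i\xi_i$. So $(\kappa,x)\in V$.

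**Step 2: Profiles.** The profile of a new data point will record which states contain it. Call $\sigma\in\{0,1\}^\Omega$ *admissible* if there is $e\in\{-1,0,1\}$ such that
$$\langle z_t,\sigma\rangle=c_t+e\qquad\text{for all }t. \tag{4}$$
In particular, $(\sigma,1)\in V$.

Let $\sigma^\circ$ be the restriction of $\sigma$ to $\Omega_0$, and let
$$U_t=\{\omega\in P_t:\sigma_\omega=1\}\cup\{\omega\in Q_t:\sigma_\omega=0\}.$$
Condition (4) says that $|U_t|=q_t+c_t+e-\langle a_t,\sigma^\circ\rangle$. An admissible profile is therefore given by any choice of $e$ and $\sigma^\circ$, followed by any subset $U_t$ of the prescribed size in each block. That size is $q+O(1)$ and the block has $2q+O(1)$ states. For large $q$, each $U_t$ thus occupies between 40% and 60% of its block.

**Lemma 10.**

*(a) Every integer point $(\lambda,h)$ of $V$ is an integer combination of vectors $(\sigma,1)$ with $\sigma$ admissible. If $\lambda_0=0$, profiles with $\sigma_0=0$ suffice. The same holds for real points and real combinations.*

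*(b) The vector $\frac1R\mathbf 1$ is the mean of a rational distribution with full support on the admissible profiles.*

*(c) An affine function that is 0/1-valued on the admissible profiles agrees on them with $0$, $1$, $\sigma_\omega$ or $1-\sigma_\omega$ for some $\omega$.*

*(d) Among the admissible profiles with $\sigma_0=0$, there are three whose average is the mean of a distribution with full support on all of them.*

*Proof.* (a) Let $e$ denote the common value of $\langle z_t,\lambda\rangle-hc_t$. The linear map $(\lambda,h)\mapsto(h,e,\lambda^\circ)$ sends the admissible vectors $(\sigma,1)$ onto $\{1\}\times\{-1,0,1\}\times\{0,1\}^{\Omega_0}$. This set generates the whole integer lattice. After subtracting an integer combination, we may therefore assume $h=e=0$ and $\lambda^\circ=0$. If $\lambda_0=0$ initially, this step needs only profiles with $\sigma_0=0$.

Now $\sum_\omega z_t(\omega)\lambda_\omega=0$ on each block $t$. So $\lambda$ is an integer combination of vectors $z_t(\omega)\mathbf 1_{\{\omega\}}-z_t(\omega')\mathbf 1_{\{\omega'\}}$ with $\omega,\omega'$ in the same block $t$. Each such vector is the difference of two admissible profiles with $\sigma_0=0$ that differ by one exchange in $U_t$.

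The real statement follows because $V$ and $V\cap\{\lambda_0=0\}$ are defined by integer equations.

(b) Draw $e$ uniformly, and independently draw the entries of $\sigma^\circ$ as independent Bernoulli$(1/R)$ variables. Put $\Delta_t=c_t+e-\langle a_t,\sigma^\circ\rangle$. If $P_t$ has $\pi_t$ ones, then $Q_t$ must have $\pi_t-\Delta_t$ ones.

The feasible values of $\pi_t$ run from $\max(0,\Delta_t)$ to $\min(p_t,q_t+\Delta_t)$. For large $q$, the number $p_t/R$ lies strictly between these ends. Draw $\pi_t$ from a rational distribution with full support on this range and mean $p_t/R$, and place the ones uniformly in $P_t$ and in $Q_t$. Since $\mathbb E\Delta_t=c_t-\alpha_t/R=(p_t-q_t)/R$, the expected number of ones in $Q_t$ is $q_t/R$. Hence every coordinate has mean $1/R$.

(c) Any affine function can be written on the admissible profiles as
$$\ell(\sigma)=\text{const}+\sum_{\omega\in\Omega_0}\gamma_\omega\sigma_\omega+\sum_t\sum_{\omega\in U_t}\gamma_\omega. \tag{5}$$

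Suppose $\gamma$ is not constant on some block. One exchange shows that any two coefficients in that block differ by $0$ or $\pm1$, so they take exactly two values. If both values occurred at least twice, two exchanges would change $\ell$ by 2. So one value occurs at a single state $\omega$. Then $\ell$ is $\pm\sigma_\omega$ plus a function of $e$, $\sigma^\circ$ and the other blocks. For each setting of these, $\sigma_\omega$ takes both values. This forces $\ell=\sigma_\omega$ or $\ell=1-\sigma_\omega$.

If $\gamma$ is constant on every block, then $\ell$ is an affine function of $(e,\sigma^\circ)\in\{-1,0,1\}\times\{0,1\}^{\Omega_0}$. A nonzero coefficient on $e$, or two nonzero coefficients on $\sigma^\circ$, would produce three values. The claim follows.

(d) Take $e=0$ in all three profiles. Take $\sigma^\circ=0$ in two of them, and $\sigma^\circ=\mathbf 1_{\Omega_0\setminus\{0\}}$ in the third. Arrange each block on a circle and cut it into three consecutive parts whose sizes differ by at most one. In the $i$-th profile, let $U_t$ be the arc of the prescribed size that starts where part $i$ starts.

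This arc contains part $i$, only some of the next part, and none of the remaining part. So each state of the block lies in some arc and outside some arc, and no arc contains another.

Let $\ell$, written as in (5), be nonnegative on the admissible profiles with $\sigma_0=0$ and zero on these three. Then each arc minimizes the sum of $\gamma$ among subsets of its size in its block. Suppose $\gamma$ is not constant on a block.

- Some arc misses a minimizer of $\gamma$. By an exchange, it contains only minimizers.
- Some arc contains a maximizer of $\gamma$. By an exchange, it contains every minimizer.

These two arcs are distinct and nested, which is a contradiction.

So $\ell$ is an affine function of $e$ and of the coordinates in $\Omega_0\setminus\{0\}$. It attains its minimum at $e=0$, and at two opposite corners of the cube of those coordinates. It is therefore constant, and hence zero.

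Thus the average of the three profiles lies on no proper face of the convex hull of the admissible profiles with $\sigma_0=0$. A relative interior point of the hull of a finite set is a convex combination of that set with all coefficients positive. ∎

**Step 3: The training set.** By (a), $-(\kappa,x)$ is an integer combination of the vectors $(\sigma,1)$. By (b), for $k$ a multiple of a suitable integer, $k(\mathbf 1,R)$ is such a combination with positive coefficients proportional to $k$. For all large such $k$, the sum of the two combinations has only positive integer coefficients.

We use these coefficients as multiplicities. This gives a set $B$ of data points with admissible profiles $\sigma^b$, in which every admissible profile occurs, such that
$$\sum_{b\in B}(\sigma^b,1)+(\kappa,x)=k(\mathbf 1,R).$$
Let $N=X\sqcup B$ and $B_\omega=\{b\in B:\sigma^b_\omega=1\}$. Then $|N|=Rk$ and $|B_\omega|=k-\kappa_\omega$. Set $A=B_0$ and $O=B\setminus A$. The sets $B_\omega$ are distinct, because any two coordinates of an admissible profile can be prescribed freely.

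Let $\mathcal Z$ consist of $\varnothing$, $N$, the $k$-sets $B_\omega\cup Y$ with $Y\subseteq X$ and $|Y|=\kappa_\omega$, and the complements of these $k$-sets. The complements have size $(R-1)k\ne k$. Let $L$ be the span of the indicator vectors of the sets in $\mathcal Z$.

*Claim: if $\mathbf 1_S\in L$, then $S\in\mathcal Z$.*

For each $y\in L$ there is an affine function $\ell$ with $y_b=\ell(\sigma^b)$ for all $b\in B$ and $y[X]/x=\ell(\kappa/x)$. This holds for the generators of $L$ and extends by linearity.

For $y=\mathbf 1_S$, part (c) shows that $\ell$ agrees with $0$, $1$, $\sigma_\omega$ or $1-\sigma_\omega$ on the admissible profiles. By (a), $\kappa/x$ is an affine combination of admissible profiles, so the agreement extends to $\kappa/x$. Hence $(S\cap B,|S\cap X|)$ is one of
$$(\varnothing,0),\qquad(B,x),\qquad(B_\omega,\kappa_\omega),\qquad(B\setminus B_\omega,\ x-\kappa_\omega).$$
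This proves the claim.

**Step 4: The common weights.** We construct three vectors orthogonal to $L$.

- Let $D\subseteq O$ consist of three points with the profiles from (d). Spread the distribution from (d) over all points of $O$, dividing each profile's probability equally among its points. Let $u^1$ be $\frac13\mathbf 1_D$ minus this probability vector. Then $\sum_bu^1_b(\sigma^b,1)=0$, so $u^1\perp L$. It is zero on $A\cup X$ and negative on $O\setminus D$.
- Let $u^2$ equal $d$ on $A$ and $-(k-d)$ on $X$. The vector $d\sum_{b\in A}(\sigma^b,1)-(k-d)(\kappa,x)$ lies in $V$, and its coordinate at state 0 is zero. By (a), we can define $u^2$ on $O$ so that $\sum_{b\in O}u_b^2(\sigma^b,1)$ cancels it. Then $u^2\perp L$.
- By the claim, a generic $u^3\perp L$ has $u^3[S]\ne0$ for every $S\notin\mathcal Z$.

Put $u=u^1+\epsilon u^2+\epsilon^2u^3$ with $\epsilon>0$ small. The sign of $u[S]$ is then that of the first nonzero number among $u^1[S]$, $u^2[S]$, $u^3[S]$. In particular, $u[S]=0$ exactly when $S\in\mathcal Z$.

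Let $S$ be a $k$-set disjoint from $D$. If $S$ meets $O$, then $u^1[S]<0$. If $S\subseteq A\cup X$ misses $i\ge1$ points of $A$, then $u^1[S]=0$ and
$$u^2[S]=d(k-d-i)-(k-d)(d+i)=-ik<0.$$
So $u[S]<0$ unless $S=A\cup Y$ for a $d$-subset $Y$ of $X$.

**Step 5: The weights that depend on $t$.** Fix $t$ and set
$$\theta=2-\frac t{T+1}\in(1,2),\qquad\beta=\frac{R-2}{\theta-1}>1,\qquad h=2-\beta<1.$$
Then $R-h=\beta\theta$, and $q_s+\theta c_s=q-t^2+(s-t)^2$ for every $s\in[T]$.

For a small $\eta>0$, define $\delta_s$ by
$$(p_s+q_s)\,\delta_s=\beta\big(\tfrac12-(s-t)^2\big)+\eta\sum_{\omega\in\Omega_0}a_s(\omega)\,\tau_{t,\omega},$$
and define
$$\lambda_\omega=\begin{cases}1-\eta\,\tau_{t,\omega}&\omega\in\Omega_0,\\ 1+\delta_s&\omega\in P_s,\\ h-1-\delta_s&\omega\in Q_s.\end{cases}$$
Using $\alpha_s+p_s=q_s+Rc_s$, we obtain
$$
\begin{aligned}
\langle z_s,\lambda\rangle-hc_s&=(2-h)q_s+(R-h)c_s+\beta\big(\tfrac12-(s-t)^2\big)\\
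&=\beta\big(q-t^2+\tfrac12\big).
\end{aligned}
$$
This does not depend on $s$, so $(\lambda,h)\in V$. By (a), there are weights $W'_t$ on $B$ with $W'_t[B]=h$ and $W'_t[B_\omega]=\lambda_\omega$ for all $\omega$. On $X$, let $W'_t=\eta w_t$.

For $M$ large, put $W_t=Mu+W'_t$ and $v_t(S)=\mathbb 1[W_t[S]\ge1]$. Outside $\mathcal Z$ we have $v_t(S)=\mathbb 1[u[S]>0]$, which does not depend on $t$. Together with Step 4, this proves property 3.

On $\mathcal Z$ we have $W_t[S]=W_t'[S]$. As $\eta\to0$, the number $\delta_t$ has a positive limit. For $s\ne t$, the limit of $\delta_s$ lies in $(-\beta,0)$, because $p_s+q_s>T^2$. For small $\eta$, the sets of $\mathcal Z$ are therefore classified as follows.

- The sets $\varnothing$ and $N$ have weights $0$ and $h+O(\eta)$. Both are rejected.
- For $\omega\in\Omega_0$, the set $B_\omega\cup Y$ has weight $1+\eta(w_t[Y]-\tau_{t,\omega})$. It is accepted exactly when $Y\in\mathcal Y_{t,\omega}$. Its complement has weight $h-1+O(\eta)$ and is rejected. The case $\omega=0$ is property 2.
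- A state $\omega$ in block $s$ has $\kappa_\omega\in\{0,x\}$, so it labels a single $k$-set. *Mark* this set if $\omega\in P_s$, and mark its complement if $\omega\in Q_s$. The marked set has weight $1+\delta_s+O(\eta)$ and is accepted exactly when $s=t$. Its complement has weight $1-\beta-\delta_s+O(\eta)$ and is rejected.

**Step 6: The Shapley vectors.** By (1), accepting a $k$-set $S$ contributes $\mu_k(\mathbf 1_S-\frac1R\mathbf 1)$ to $\phi$. Accepting $N\setminus S$ contributes the negative of this vector, since $\mu_{n-k}=\mu_k$. So the sets of $\mathcal Z$ contribute to $\phi(v_t)$ the vector
$$\mu_k\Big(y_t-\frac{\langle z_t,\mathbf 1\rangle}{R}\mathbf 1\Big)=\mu_k\,(y_t-c_t\mathbf 1).$$
Here $y_t$ is the sum of the indicators of the accepted $k$-sets in $\mathcal Z$, minus the sum of the indicators of the $k$-sets labeled by $Q_t$.

For $b\in B$, we have $y_t(b)-c_t=\langle z_t,\sigma^b\rangle-c_t$. By (4), this does not depend on $t$.

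For $i\in X$, the states of $\Omega_0$ contribute $\xi_i$ to $y_t(i)$, by (3). Block $t$ contributes $c_t$, by the choice of $\kappa$. So $y_t(i)-c_t=\xi_i$.

The sets outside $\mathcal Z$ contribute the same vector for every $t$. This proves property 1. ∎

### B.5 Proofs of Theorem 6 and Corollary 8

*Proof of Theorem 6.* Take the example of Section 3.1 with $R$ rows and $R$ colors. By Lemma 3, Theorem 7 applies to $g_1^1,\dots,g_R^1$ with $d=R$. Choose $k\ge x$, so that $|O|=Rk-(k-d)-x\ge(R-2)k$.

Consider the $R|O|$ permutations $\pi$ of $N$ that fix $A$, shift the colors of $X$ cyclically, and shift $O$ cyclically. Instance $t$ has one component $S\mapsto v_t(\pi(S))$ for each $\pi$. The Shapley vector of this component is $\phi(v_t)$ with its coordinates permuted by $\pi$. So the instances share one Shapley matrix.

The union of $A$ and row $t$ has size $k$ and is invariant under every $\pi$. Hence $\mathrm{OPT}_k=1$.

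Now let $S$ be any $k$-set.

- If $S=A\cup Y$ with $Y\subseteq X$, its average utility over $t$ and $\pi$ is $\frac1{R^2}\sum_{t,j}g_t^j(Y)\le\frac2R$.
- Otherwise, $v_t(\pi(S))=1$ requires $\pi(S)$ to meet $D$. This happens for a fraction at most $3k/|O|\le\frac3{R-2}$ of the permutations.

It remains to realize the components in the form (2). Take the standard basis vectors of $\mathbb R^n$ as training points, and give every training and validation point the label $+1$. The component $\mathbb 1[W[S]\ge1]$ is then the utility of the validation point $\tau W$. ∎

*Proof of Corollary 8.* Apply Theorem 7 to $g^1_1,\dots,g^1_T$ with two colors, $d=2$ and $R=3$. Let $S_s$ be the union of $A$ and row $s$. Lemma 3 gives $v_t(S_s)=\mathbb 1[s=t]$. So $v_1$ satisfies the null hypothesis and $v_2$ the alternative. For their common Shapley vector $\phi$, we get $\mathrm{TrueNeg}(h)\le1-h(\phi)$ and $\mathrm{TruePos}(h)\le h(\phi)$. ∎

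### B.6 Extension of Theorem 4 to Semivalues

A semivalue assigns to $i$ the number $\sum_{S\not\ni i}\alpha_{|S|}\,(v(S\cup i)-v(S))$ for fixed weights $\alpha$ (Dubey et al., 1981). Every semivalue, and the average utility at every size, is a linear function of the *layer sums*
$$\sum_{|S|=s}v(S)\qquad\text{and}\qquad\sum_{|S|=s,\ S\ni i}v(S)\qquad(0\le s\le n,\ i\in N).$$

**Theorem 11.** *Let $2\le m\le k$, $\varepsilon\in(0,1)$ and $T=\lceil2/\varepsilon\rceil$. For all large $n$ there are $T$ instances with $m$ components such that the layer sums of $v_t^j$ do not depend on $t$, each instance has $\mathrm{OPT}_k=1$, and $\frac1T\sum_t\bar v_t(S)\le\frac1m+\varepsilon$ whenever $|S|\le k$.*

*Proof.* Enlarge the set $X$ of Section 3.1 by $k-m$ points that every $g_t^j$ ignores. The weights of Lemma 3 extend to them if we place them next to $\varnothing$ in the list of B.1. Fix $j$, write $g_t=g_t^j$, and order $X$ by decreasing weight. Apply Lemma 9 with $d=k$. Let $a_t$ be the number of $k$-subsets of $X$ accepted by $g_t$, so that $\sum_i\deg_t(i)=ka_t$.

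Let $N=X\sqcup B$ and $\delta=\varepsilon/2$. Put $v_t^j(S)=0$ if $|S|<k$, and $v_t^j(S)=1$ if $|S|>k$. For $|S|=k$ and $Y=S\cap X$, put

$$
v_t^j(S)=\begin{cases}
\delta+(1-\delta)\,g_t(Y)&\text{if }|Y|=k,\\
\delta&\text{if }2\le|Y|<k,\\
\frac\delta2+(1-\delta)\,r_t(i)\big/\binom{|B|}{k-1}&\text{if }Y=\{i\},\\
(1-\delta)(k-1)\,a_t\big/\binom{|B|}{k}&\text{if }Y=\varnothing.
\end{cases}
$$

For large $|B|$, the third value is at most $\delta$ and the fourth is at most $\delta/2$. By Lemma 9, $v_t^j$ is then a nondecreasing function of $M^2|S|+M|Y|+w_t^j[Y]$ for large $M$. So it is MTM.

Only layer $k$ depends on $t$. Up to terms that do not depend on $t$, the sum over the $k$-sets containing $i\in X$ is
$$(1-\delta)\big(\deg_t(i)+r_t(i)\big)=(1-\delta)\,\xi_i,$$
and the sum over all $k$-sets is
$$(1-\delta)\Big(a_t+\sum_ir_t(i)+(k-1)a_t\Big)=(1-\delta)\sum_i\xi_i.$$
The points of $B$ have equal sums by symmetry, and the sums of all points add up to $k$ times the total. So the sums for $B$ do not depend on $t$ either.

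Row $t$ together with the $k-m$ extra points has utility 1 in every component. For $|S|\le k$ we have $v_t^j(S)\le\delta+g_t^j(S\cap X)$, and Lemma 3 completes the proof. ∎
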